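# Decentralized Predictive Control of Translation-Invariant Agents Attains the Centralized Disturbance Margin on Routes with Clearance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a disturbance a team with limited sensing range can tolerate while it moves to within a tolerance $\gamma$ of given positions, avoids collisions and preserves its initial links. We consider Lipschitz dynamics that do not depend on absolute position; they may be underactuated and have drift. For every sampling period $h$, the threshold is the largest disturbance against which a single agent can hold its position within $\gamma$. Above it, no deterministic controller with that period succeeds, even a centralized one. Below it, a Decentralized Nonlinear Model Predictive Controller (DNMPC) with synchronous one-hop messages succeeds, provided that the bodies enlarged by $\gamma$ can be moved to their goals, the sensing range exceeds the contact distance by more than $4\gamma$, and each agent starts in a state from which it can hold its position against a slightly larger disturbance. The prediction horizon is arbitrary. Computation time aside, the $N$ agents arrive in time $O(m^{2+\eta}(T^\star+Nh))$ for any fixed $\eta>0$, where $m$ is the number of initially connected groups and $T^\star$ is the duration of a centralized reference motion. For unicycles, the threshold in the limit of fast sampling is found in closed form.

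**Index Terms:** Multi-agent systems, decentralized control, robust model predictive control, underactuated systems, collision avoidance, connectivity maintenance.

## I. Introduction

*Multi-agent navigation* asks a team of robots to reach assigned positions in a shared workspace. The robots sense only their surroundings, have bounded inputs and are subject to disturbances, yet they must avoid collisions and keep their communication links. A basic design question is how much *robustness* is lost when a central controller is replaced by local ones.

Filotheou, Nikou and Dimarogonas [1] proposed a DNMPC for this problem; see also [2]. Their main theorem asserts constraint satisfaction and ultimate boundedness near the goals. It assumes a linear terminal controller, an initial prediction that reaches the terminal set within one horizon $T_p$, and the disturbance bound

$$
\widetilde w_i\le \frac{L_i(\varepsilon_{\Psi_i}-\varepsilon_{\Omega_i})}{L_{V_i}(e^{L_ih}-1)}\,e^{-L_i(T_p-h)}. \tag{1}
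$$

Here $L_i$ and $L_{V_i}$ are Lipschitz constants of the dynamics and of the terminal cost $V_i$, and $\varepsilon_{\Omega_i}<\varepsilon_{\Psi_i}$ are two levels of $V_i$. A longer journey needs a longer horizon, and (1) then decays exponentially. The tube-based scheme of [3] has a tightening independent of the horizon, but assumes full actuation and initial feasibility. Safety under limited range is studied in [4]–[6]. In [7], recursive feasibility, collision avoidance and connectivity are proved for translation-invariant agents, without disturbances and without a guarantee of arrival.

Another line of work secures arrival by letting robots plan jointly once they meet [8]–[10]. In particular, PRISM [11] is complete for undisturbed agents on a grid whose goals do not block the others. Disturbances can be separated from planning by a tracking error bound, as in FaSTrack [12] and in sequential multi-vehicle planning [13]. However, we know of no result for limited-range navigation whose disturbance condition is necessary as well as sufficient.

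The contribution of this paper is such a condition, together with a controller that attains it.

- Theorem 1 gives safety and arrival for Lipschitz agents that can each follow a slow reference point, given a route with clearance and a sensing margin. The horizon need not reach the goal. The agents do not know the team in advance, and goals may lie in the way of other agents. The arrival time is within a polynomial factor of that of a centralized reference motion.
- Theorem 2 replaces (1), for translation-invariant agents, by a single-agent *holding margin*. Below this margin, Theorem 1 applies from the initial states that can be held. Above it, no centralized controller meets the tolerance.
- Corollary 1 shows that, for unicycles with input bound $\widetilde u$, the margin tends to $\widetilde u\gamma/\sqrt{1+\gamma^2}$ as $h\to0$.

Several ingredients are borrowed. Treating the motion of a reference as an adversarial input follows [12], and merging information upon contact follows [8]–[11]. Lemmas 1 and 3 are versions of classical facts on extremal aiming and discriminating domains [14], [15]. The unicycle construction uses the familiar look-ahead point [16]. What we add is a protocol of reversible trial runs that uses an arbitrarily small part of the disturbance margin, its time bound, and the matching converse.

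Section II collects the preliminaries and Section III states the problem. Section IV presents the controller and the theorems, Section V treats unicycles, and Section VI concludes. The proofs are in the appendices.

## II. Notation and Preliminaries

Norms are Euclidean, $\mathcal B(x,r)$ is the closed ball with center $x$ and radius $r$, and $\oplus$ is Minkowski addition. Consider a system

$$
\dot x=f(x,u)+w(t),\qquad u\in\mathcal U, \tag{2}
$$

where $\mathcal U$ is compact and $f$ is continuous and globally Lipschitz in $x$, with a constant $L>0$ independent of $u$. Inputs and disturbances are measurable functions of time. We write $\varphi(x)=\max_{u\in\mathcal U}\|f(x,u)\|$. This function is $L$-Lipschitz.

**Property 1** (Grönwall; see [1, Lemma 3])**.** For the same initial state and input, a disturbance bounded by $W$ changes the solution at time $t$ by at most $W(e^{Lt}-1)/L$.

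**Definition 1.** Fix an initial state. A *controller of period $0$* is a map from disturbance signals to input signals such that disturbances which agree on $[0,t]$ produce inputs which agree on $[0,t]$. It has *period $h>0$* if, with $t_k=kh$, the input on $[t_k,t_{k+1})$ depends only on the disturbance on $[0,t_k]$.

Applied to the stacked signals of a team, Definition 1 covers deterministic centralized feedback laws with arbitrary memory.

**Definition 2** (cf. [15])**.** Let $W>0$. A nonempty closed set $S$ is *$W$-invariant* if $\varphi$ is bounded on $S$ and

$$
\min_{u\in\mathcal U}\langle x-y,f(y,u)\rangle\le -W\|x-y\| \tag{3}
$$

for every $x$ and every point $y\in S$ nearest to $x$.

The following standard consequence of the ball–box theorem is used only in Property 3.

**Property 2** [17], [18]**.** Let $f(x,u)=g(x)u$ with $g$ smooth and $0\in\operatorname{int}\mathcal U$. Suppose that the columns of $g$ and their Lie brackets of length at most $\sigma$ span the state space at each point of a compact set $\mathcal Y$. Then there are $c,h_0>0$ such that, whenever $0<h\le h_0$, $y\in\mathcal Y$ and $\|x-y\|\le ch^\sigma$, some input steers the undisturbed system from $x$ to $y$ in time $h$.

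## III. Problem Formulation

### A. System Model

The agents $\mathcal V=\{1,\dots,N\}$ move in a workspace $\mathcal D=\mathcal B(p_{\mathcal D},r_{\mathcal D})\subset\mathbb R^n$ with finitely many obstacles $\mathcal B(p_{O_\ell},r_{O_\ell})$. Their dynamics are

$$
\dot x_i=f_i(x_i,u_i)+w_i(t),\qquad u_i\in\mathcal U_i,\quad \|w_i(t)\|\le\widetilde w_i, \tag{4}
$$

with $x_i\in\mathbb R^{n_i}$ and $n_i\ge n$. The position is $p_i=Cx_i$, where $C=[I_n\ 0]$ has the appropriate size, and the body is $\mathcal B(p_i,r_i)$. The model of [1] is the case $n_i=n$, since a bounded term $w_i(x_i,t)$ is a bounded signal along each trajectory.

**Assumption 1.** Each system (4) is of the form (2), with Lipschitz constant $L_i$ and function $\varphi_i$.

Agent $i$ is *translation invariant* if $f_i(x+C^\top z,u)=f_i(x,u)$ for all $x$, $u$ and $z\in\mathbb R^n$. This is assumed only where stated.

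Agent $i$ has a sensing range $d_i$, a goal $p_{i,\mathrm{des}}$ and a tolerance $\gamma_i>0$. Its *neighbors* form the set $\mathcal N_i=\{j\ne i:\|p_i(0)-p_j(0)\|<d_i\}$. The pair $\{i,j\}$ is a *link* if $j\in\mathcal N_i$ or $i\in\mathcal N_j$. The connected components of the graph of links are called *groups*, and $m$ is their number. Groups of one agent are allowed.

**Assumption 2.**

1. The agents share a clock and a coordinate frame. Each knows the workspace, the obstacles, its own data and the labels of its neighbors, and it measures its own state at the sampling instants.
2. At each sampling instant, two agents can exchange one message in each direction if each is within the range of the other, or if they form a link that has been maintained.
3. For all $i\ne j$, it holds that $d_i>r_i+r_j+2\gamma_i+2\gamma_j$.

Thus links carry messages both ways. This adds nothing to the first clause of item 2 when all ranges are equal.

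### B. Objectives

For $K\subseteq\mathcal V$ and $c\in\mathbb R^N_{\ge0}$, let $\mathcal Z_K(c)$ be the open set of configurations $(z_i)_{i\in K}$ such that, for all distinct $i,j\in K$,

$$
\|z_i-z_j\|>r_i+r_j+c_i+c_j,\qquad \|z_i-z_j\|<d_i-c_i-c_j\ \text{ if } j\in\mathcal N_i, \tag{5}
$$

and, for all $i\in K$ and all $\ell$,

$$
\|z_i-p_{O_\ell}\|>r_i+r_{O_\ell}+c_i,\qquad \|z_i-p_{\mathcal D}\|<r_{\mathcal D}-r_i-c_i. \tag{6}
$$

Write $\mathcal Z(c)=\mathcal Z_{\mathcal V}(c)$. The set $\mathcal Z(0)$ expresses the collision and connectivity specifications of [1]. By the triangle inequality,

$$
z\in\mathcal Z(c+c'),\quad \|y_i-z_i\|\le c_i'\ \text{ for all } i\quad\Longrightarrow\quad y\in\mathcal Z(c). \tag{7}
$$

**Definition 3.** Let $\gamma=(\gamma_i)_{i\in\mathcal V}$. A configuration is *$\gamma$-feasible* if a continuous path in $\mathcal Z(\gamma)$ joins it to $p_{\mathrm{des}}=(p_{i,\mathrm{des}})_{i\in\mathcal V}$.

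This condition is purely geometric. The path need not obey the dynamics, and no agent is given it.

### C. Problem Statement

**Problem 1.** Find a controller such that, for all disturbances allowed by (4):

1. $p(t)\in\mathcal Z(0)$ for all $t\ge0$;
2. $\limsup_{t\to\infty}\|p_i(t)-p_{i,\mathrm{des}}\|<\gamma_i$ for every $i$;
3. $\sup_{t\ge0}\varphi_i(x_i(t))<\infty$ for every $i$.

The last requirement holds whenever the states are bounded or the functions $f_i$ are bounded. We seek a controller that uses only the information in Assumption 2.

## IV. Main Results

Each agent stays near a virtual point $z_i\in\mathcal D$, called its *anchor*. A local optimal control problem handles the dynamics and the disturbance. A protocol, whose evolution is independent of the disturbances, moves the anchors.

### A. Anchors and Constraints

Fix $h>0$. For each agent, consider sets $\Psi_i(z)\subseteq\mathbb R^{n_i}$, $z\in\mathcal D$, and constants $b_i,\delta_i>0$.

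**Definition 4.** An input on $[0,h]$ is *admissible* for $(x,z')$ if, for every disturbance bounded by $\widetilde w_i$, the solution of (4) from $x$ satisfies

$$
\|Cx(t)-z'\|\le b_i\ \text{ on } [0,h],\qquad x(h)\in\Psi_i(z').
$$

The set of these inputs is denoted by $\mathcal A_i(x,z')$.

**Assumption 3.** For every $i$, it holds that $b_i+\delta_i\le\gamma_i$, and $\varphi_i$ is bounded on $\bigcup_z\Psi_i(z)$. Moreover, $\mathcal A_i(x,z')\ne\emptyset$ whenever $x\in\Psi_i(z)$, $z,z'\in\mathcal D$ and $\|z-z'\|\le\delta_i$.

This assumption concerns one agent over one sampling period. Section IV-C establishes it for translation-invariant agents. The next two results also apply to dynamics that depend on position.

**Lemma 1.** Let $S$ be $W$-invariant for (2), and let $0\le\widetilde w<W$. Put $\Delta=W-\widetilde w$, take $M\ge W+\sup_S\varphi$, and let

$$
0<\epsilon\le\frac{\Delta}{8L},\qquad 0<h\le\frac{\Delta\epsilon}{2M^2}.
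$$

From every $x$ with $\operatorname{dist}(x,S)\le\epsilon$, some constant input ensures, for all disturbances bounded by $\widetilde w$, that

$$
\operatorname{dist}(x(t),S)\le2\epsilon\ \text{ on }[0,h],\qquad \operatorname{dist}(x(h),S)\le\epsilon-\Delta h/2 .
$$

*Proof.* See Appendix A. ∎

**Property 3.** Assumption 3 can be met for agent $i$ in each of the following cases.

1. For some $W>\widetilde w_i$ and $\rho<\gamma_i$, there are $W$-invariant sets $S(z)\subseteq\{x:\|Cx-z\|\le\rho\}$, continuous in $z\in\mathcal D$ for the Hausdorff distance, with $\varphi_i$ bounded on their union. Then every sufficiently small $h$ works, with $\Psi_i(z)\supseteq S(z)$.
2. The agent satisfies the hypotheses of Property 2 on $\mathcal D\times\{q\}$, where $q\in\mathbb R^{n_i-n}$. Then there are $c_1,c_2,h_1>0$, depending only on $f_i,\mathcal U_i,\mathcal D$ and $q$, such that $h\le\min\{h_1,c_1\gamma_i\}$ and $\widetilde w_i\le c_2h^{\sigma-1}$ suffice, with $(z,q)\in\Psi_i(z)$.

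*Proof.* See Appendix B. ∎

### B. Decentralized Control Design

Let $z_i^k$ be the anchor of agent $i$ at time $t_k$, with initial value $z_i^0=a_i$.

**Definition 5.** A *step* of $K\subseteq\mathcal V$ is a pair of configurations $(z,z')$ such that

$$
\|z_i'-z_i\|\le\delta_i\ \text{ for all } i\in K,\qquad \prod_{i\in K}\{z_i,z_i'\}\subseteq\mathcal Z_K(b).
$$

A *plan* for $K$ is a finite sequence of consecutive steps that ends at the goals of $K$. Its *length* is the number of steps, which may be zero.

The reverse of a step is a step, and so is its restriction to a subset of $K$. A step remains a step if some of the agents do not move.

Agents $i$ and $j$ are *partners* at $t_k$ if they form a link or if

$$
\|z_i^k-z_j^k\|\le r_i+r_j+\gamma_i+\gamma_j .
$$

Messages from other agents are ignored. Appendix D shows that partners can always communicate.

Fix an integer $\kappa\ge1$, common to all agents, and put

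$$
\alpha=1+1/\kappa,\qquad B_s=2^{(\kappa+1)s}.
$$

Time is divided into *phases* $s=0,1,\dots$, and the anchors are updated once per sampling instant as follows.

*Information.* The *record* of agent $i$ in a phase consists of its label, the data $r_i,d_i,\gamma_i,b_i,\delta_i,\mathcal N_i,p_{i,\mathrm{des}}$, and its anchor at the start of the phase. Let $K_i$ be the set of agents whose records $i$ holds. It is reset to $\{i\}$ when a phase begins. At every sampling instant, agent $i$ sends its current anchor and all its records. It then adds the records sent by its partners to $K_i$.

From the records of a set $K$, an agent computes a shortest plan $\Pi(K)$ that starts at the recorded anchors. All agents break ties by the same deterministic rule. After its last step, the plan is continued by staying at the goals.

*Runs.* At the start of a *run*, agent $i$ fixes the plan $\Pi(K_i)$. At each instant of the run, its message also contains a proposal $z_i^+$. The proposal is its next point on that plan, unless the agent has been *halted*, in which case $z_i^+=z_i$.

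For each partner $j$, agent $i$ tests whether all four pairs in $\{z_i,z_i^+\}\times\{z_j,z_j^+\}$ satisfy (5) with $c=b$, for both orders of $i$ and $j$. If all tests succeed, its anchor moves to $z_i^+$. Otherwise the anchor stays, and the agent is halted for the rest of the run.

*Schedule.* Phase $s$ has three parts.

1. **Waiting.** The anchors stay fixed for $B_s$ updates.
2. **Trials.** For $q=1,2,\dots$, as long as $T_q=\lfloor B_s/q^\alpha\rfloor\ge1$, the agents make a run of $T_q$ updates. They then undo these $T_q$ updates in reverse order, including those in which they stayed.
3. **Final run.** The agents make a run of $B_s$ updates, which is not undone.

The schedule depends only on $\kappa$, so the agents follow it simultaneously without knowing $N$ or $m$.

**Lemma 2.** If $a=(a_i)_{i\in\mathcal V}$ is $\gamma$-feasible and $b_i+\delta_i\le\gamma_i$ for all $i$, then all plans required by the protocol exist, and every $(z^k,z^{k+1})$ is a step of $\mathcal V$.

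*Proof.* See Appendix C. ∎

Having computed $z_i^{k+1}$ at time $t_k$, agent $i$ considers the following Finite-Horizon Optimal Control Problem (FHOCP), with any horizon $T_p\ge h$ and any costs $F_i,V_i$:

$$
\begin{aligned}
\min_{\overline u_i(\cdot)}\quad & V_i(\overline x_i(T_p))+\int_0^{T_p}F_i(\overline x_i(t),\overline u_i(t))\,dt\\
\text{subject to}\quad & \dot{\overline x}_i=f_i(\overline x_i,\overline u_i),\quad \overline x_i(0)=x_i(t_k),\quad \overline u_i(t)\in\mathcal U_i,\\
& \overline u_i|_{[0,h]}\in\mathcal A_i\big(x_i(t_k),z_i^{k+1}\big).
\end{aligned} \tag{8}
$$

It applies the first period of any feasible input. The costs serve performance only, so a minimizer is not required. The protocol and (8) together form the DNMPC.

**Remark 1.** Any nonempty subset of $\mathcal A_i$ may be used in (8). In case 1 of Property 3, one may use the constant inputs that satisfy the inequality in (3) at a point of $S(z_i^k)$ nearest to $x_i(t_k)$.

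**Theorem 1.** Suppose that:

1. Assumptions 1–3 hold;
2. $x_i(0)\in\Psi_i(a_i)$ for every $i$, and $a$ is $\gamma$-feasible.

Let $T^\star$ be the duration of any path in $\mathcal Z(\gamma)$ from $a$ to $p_{\mathrm{des}}$ whose $i$-th component has speed at most $\delta_i/h$, for every $i$. Then (8) is feasible at every sampling instant, and the DNMPC solves Problem 1. Moreover, $\|p_i(t)-p_{i,\mathrm{des}}\|\le b_i$ for all $i$ and all

$$
t\ge c_\kappa\, m^{2(1+1/\kappa)^2}\,(T^\star+Nh),\qquad c_\kappa=2^{2\kappa+11}(\kappa+2). \tag{9}
$$

*Proof.* Appendix D establishes recursive feasibility and requirements 1 and 3. Appendix E shows that the anchors reach their goals by the time in (9) and stay there, which gives requirement 2. ∎

A path with finite $T^\star$ exists because $\mathcal Z(\gamma)$ is open. The exponent of $m$ tends to $2$ as $\kappa$ grows. For a connected initial graph, the bound is $O(T^\star+Nh)$.

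**Remark 2.** The controller is decentralized in the information it uses, but it can be expensive. A message may contain $N$ records. Computing $\Pi(K)$ is a joint geometric planning problem, and moving many discs is NP-hard [19]. The bound (9) counts motion and communication, not computation.

### C. The Disturbance Margin

**Definition 6.** Let agent $i$ be translation invariant and alone in $\mathbb R^n$, and let $h\ge0$. A state $x$ belongs to $\mathcal H_i(W,\gamma_i,h)$ if there are $\rho<\gamma_i$, $M_0<\infty$ and a controller of period $h$ such that, for every disturbance bounded by $W$, the solution from $x$ satisfies

$$
\|Cx(t)\|\le\rho,\qquad \varphi_i(x(t))\le M_0\qquad\text{for all }t\ge0 .
$$

The *holding margin* is

$$
W_i^\star(\gamma_i,h)=\sup\{W>0:\mathcal H_i(W,\gamma_i,h)\ne\emptyset\},
$$

with $\sup\emptyset=0$.

This number does not depend on the other agents, the obstacles, the distance to the goal or the horizon.

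**Lemma 3.** If $W>0$, every state in $\mathcal H_i(W,\gamma_i,0)$ lies in a $W$-invariant subset of $\{x:\|Cx\|\le\rho\}$ for some $\rho<\gamma_i$.

*Proof.* See Appendix F. ∎

**Theorem 2.** Let Assumption 1 hold, and let all agents be translation invariant.

1. *Necessity.* Let $h\ge0$. If $\widetilde w_i>W_i^\star(\gamma_i,h)$ for some $i$, then no controller of period $h$, centralized or not, solves Problem 1 from any initial state.
2. *Sufficiency.* Let $h>0$, let Assumption 2 hold, and suppose that
$$
\widetilde w_i<W_i^\star(\gamma_i,h)\qquad\text{for all }i. \tag{10}
$$
Choose any $W_i>\widetilde w_i$ with $\mathcal H_i(W_i,\gamma_i,h)\neq\emptyset$. If $x_i(0)-C^\top a_i\in\mathcal H_i(W_i,\gamma_i,h)$ for all $i$ and $a$ is $\gamma$-feasible, then $\Psi_i,b_i,\delta_i$ can be chosen so that Theorem 1 applies. In particular, the DNMPC solves Problem 1.
3. *Fast sampling.* If $0<W'<W$, each state in $\mathcal H_i(W,\gamma_i,0)$ belongs to $\mathcal H_i(W',\gamma_i,h)$ for all sufficiently small $h$. Consequently, $W_i^\star(\gamma_i,h)\to W_i^\star(\gamma_i,0)$ as $h\to0$.

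*Proof.* See Appendix G. ∎

**Remark 3.** To compare (10) with (1), suppose that a translation-invariant agent has the terminal ingredients of [1]. That is, a nominal controller keeps $\{V_i\le\varepsilon_{\Psi_i}\}$ invariant and maps it into $\{V_i\le\varepsilon_{\Omega_i}\}$ in one period. Put $\mu=(\varepsilon_{\Psi_i}-\varepsilon_{\Omega_i})/L_{V_i}$. The $\mu$-neighborhood of the smaller set lies in the larger one. By Property 1, applying the nominal input period by period therefore holds the agent against $W=\mu L_i/(e^{L_ih}-1)$. Hence, if $\gamma_i$ exceeds the radius of the larger set plus $\mu$, then $W_i^\star(\gamma_i,h)$ is at least $e^{L_i(T_p-h)}$ times the right side of (1).

**Remark 4.** Theorem 2 leaves open the case of equality in (10), and its second part does not cover routes with clearance below $\gamma$. Some condition on the initial state is unavoidable: no controller saves a double integrator that starts too fast toward the boundary. For position-dependent dynamics, Theorem 1 and Property 3 give sufficient conditions only.

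## V. Example

Consider the unicycles used in [1], with $n=2$, $x_i=(p_i,\theta_i)\in\mathbb R^3$ and

$$
f_i(x_i,u_i)=(v_i\cos\theta_i,\ v_i\sin\theta_i,\ \omega_i),\qquad \|(v_i,\omega_i)\|\le\widetilde u_i .
$$

The disturbance acts on all three coordinates, so it includes lateral slip. The linearization at rest is not stabilizable. Thus the conditions given in [1] for a terminal controller fail, as do the assumptions of [3].

**Corollary 1.** For these agents,

$$
W_i^\star(\gamma_i,0)=\frac{\widetilde u_i\,\gamma_i}{\sqrt{1+\gamma_i^2}}. \tag{11}
$$

Let Assumption 2 hold, and let $p(0)$ be $\gamma$-feasible and lie in $\mathcal Z(2\gamma)$. If every $\widetilde w_i$ is below (11), the DNMPC solves Problem 1 for all initial headings and all sufficiently small $h$. If some $\widetilde w_i$ is above (11), no controller does.

*Proof.* See Appendix H. ∎

The proof uses the anchors $a_i=p_i(0)+\rho_i(\cos\theta_i(0),\sin\theta_i(0))$ with $\rho_i<\gamma_i$. The hypothesis on $p(0)$ serves only to make them $\gamma$-feasible.

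In the scenario of [1], three unicycles have $r_i=0.5$, $d_i=2$ and $\widetilde u_i=15$. They start with heading $0$ at $(-6,2.3)$, $(-6,3.5)$ and $(-6,4.7)$, and each must move by $(12,0)$. Obstacles of radius $1$ are centered at $(0,2)$ and $(0,5.5)$. We take the workspace large enough not to interfere.

With a common $\rho$, the anchors form a line with spacing $1.2$. Rotate this line about its middle point until it is horizontal, carry it between the obstacles at height $3.75$, rotate it back, and translate it to the goals. Linked anchors stay at distance $1.2$, and all anchors stay at least $1.75$ from the obstacle centers. So $a$ is $\gamma$-feasible for every common $\gamma<0.1$, and the range condition $2>1+4\gamma$ holds.

It follows that an ultimate position error below $0.1$ is achieved by the DNMPC whenever

$$
\max_i\widetilde w_i<1.5/\sqrt{1.01}\approx1.49,
$$

and by no controller when the reverse strict inequality holds. With the constants listed in [1], the bound (1) is about $0.034$. The two figures refer to different settings: ours concerns position only and requires a sampling period far smaller than the $h=0.1$ used there.

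## VI. Conclusions

For translation-invariant agents, the disturbance that a team can tolerate while navigating equals the disturbance that each agent can tolerate while holding its position. This holds for every sampling period, given a route with clearance $\gamma$, a sensing margin, synchronous two-way messages and initial states that can be held. Under these conditions, decentralization costs no robustness and at most a polynomial factor in travel time relative to the reference motion. Open questions include the best exponent of $m$ in (9), asynchronous communication, and passages narrower than the tolerance.

## Appendix A: Proof of Lemma 1

Let $y\in S$ be nearest to $x$, and let $d=\|x-y\|\le\epsilon$. By (3), choose $u$ with $\langle x-y,f(y,u)\rangle\le-Wd$.

In $\mathcal B(y,2\epsilon)$, the speed is at most $\varphi(y)+2L\epsilon+\widetilde w\le M$. Since $\Delta\le M$, we have $\Delta h\le Mh\le\epsilon/2$. The solution therefore stays in this ball on $[0,h]$, which proves the first claim.

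Along the solution,

$$
\langle x-y,\dot x(t)\rangle\le d(-W+2L\epsilon+\widetilde w)\le-\tfrac34\Delta d .
$$

Expanding $x(h)-y=(x-y)+(x(h)-x)$ gives

$$
\|x(h)-y\|^2\le d^2-\tfrac32\Delta hd+M^2h^2 .
$$

The right side is convex in $d$. Since $\tfrac32\Delta h\le\epsilon$, its maximum on $[0,\epsilon]$ is attained at $d=\epsilon$. Using $M^2h^2\le\Delta\epsilon h/2$, we obtain

$$
\|x(h)-y\|^2\le\epsilon^2-\Delta\epsilon h\le(\epsilon-\Delta h/2)^2. \qquad ∎
$$

## Appendix B: Proof of Property 3

*Case 1.* Choose $\epsilon$ and $h$ as in Lemma 1, with one constant $M$ for all $z$ and with $\epsilon\le(\gamma_i-\rho)/3$. By uniform continuity on $\mathcal D$, there is $\delta_i\in(0,\Delta h/2]$ such that $S(z)$ and $S(z')$ are within Hausdorff distance $\Delta h/2$ whenever $\|z-z'\|\le\delta_i$. Put

$$
\Psi_i(z)=S(z)\oplus\mathcal B(0,\epsilon),\qquad b_i=\rho+2\epsilon+\delta_i .
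$$

For $x\in\Psi_i(z)$, the input given by Lemma 1 for $S(z)$ belongs to $\mathcal A_i(x,z')$. Finally, $b_i+\delta_i\le\rho+2\epsilon+\Delta h\le\gamma_i$.

*Case 2.* Take $c,h_0$ from Property 2. Put $h_1=\min\{h_0,1,1/L_i\}$, $c_2=c/4$ and

$$
\delta_i=ch^\sigma/2,\qquad \Psi_i(z)=\mathcal B((z,q),\delta_i).
$$

If $x\in\Psi_i(z)$ and $\|z-z'\|\le\delta_i$, then $\|x-(z',q)\|\le ch^\sigma$. So some input steers the undisturbed system to $(z',q)$ in time $h$. By Property 1, the disturbed endpoint differs from this point by at most $2\widetilde w_ih\le\delta_i$.

These solutions start in a fixed compact set, last at most one time unit, and have disturbances bounded by $c/4$. Their speed is thus bounded by some $M$ independent of $h$. We may take $b_i=2\delta_i+Mh$, and then $b_i+\delta_i\le(2c+M)h$. Hence $c_1=1/(2c+M)$ suffices. ∎

## Appendix C: Proof of Lemma 2

Sample a path in $\mathcal Z(\gamma)$ from $a$ to $p_{\mathrm{des}}$ so finely that component $i$ moves at most $\delta_i$ between samples. By (7), the samples form a plan for $\mathcal V$.

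Suppose inductively that all updates so far were steps of $\mathcal V$. Reversing them and appending this plan gives a plan for $\mathcal V$ from every configuration visited. Its restriction to $K$ is a plan for $K$, so $\Pi(K)$ exists.

Consider the next update. A waiting update is a step, because the current configuration lies in $\mathcal Z(b)$. An update that undoes part of a trial is the reverse of an earlier step, because all agents undo it simultaneously.

It remains to treat an update within a run. Every run starts at the recorded anchors, so an agent that has not been halted is on its own plan. Hence each new anchor $z_i'$ is within $\delta_i$ of $z_i$ and satisfies (6) with $c=b$. For a pair $i\ne j$, there are three cases.

- The agents are partners and their mutual test succeeds. Then (5) holds on $\{z_i,z_i'\}\times\{z_j,z_j'\}$, whichever of them moves.
- The agents are partners and their mutual test fails. The test is symmetric, so both stay, and (5) continues to hold.
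- The agents are not partners. Then they are not linked, and each of the four distances exceeds $r_i+r_j+\gamma_i+\gamma_j-\delta_i-\delta_j\ge r_i+r_j+b_i+b_j$.

Every constraint involves at most two agents, so the update is a step. ∎

## Appendix D: Feasibility Analysis

We show by induction that the protocol is executed as described and that $x_i(t_k)\in\Psi_i(z_i^k)$ for all $i$. This holds at $k=0$. Suppose that it holds at $t_k$.

Assumption 3 with $z'=z=z_i^k$, together with Definition 4 at $t=0$, gives $\|p_i(t_k)-z_i^k\|\le b_i$. Since $z^k\in\mathcal Z(b)$, all links are intact by (7). Partners that are not linked satisfy

$$
\|p_i(t_k)-p_j(t_k)\|\le r_i+r_j+\gamma_i+\gamma_j+b_i+b_j<\min\{d_i,d_j\}.
$$

By Assumption 2, all partners exchange their messages, so $z^{k+1}$ is computed as described.

By Lemma 2, $z^{k+1}\in\mathcal Z(b)$ and $\|z_i^{k+1}-z_i^k\|\le\delta_i$. Assumption 3 then provides an input in $\mathcal A_i(x_i(t_k),z_i^{k+1})$. Any extension of it with values in $\mathcal U_i$ is feasible for (8). Every feasible input yields

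$$
\|p_i(t)-z_i^{k+1}\|\le b_i\ \text{ on }[t_k,t_{k+1}],\qquad x_i(t_{k+1})\in\Psi_i(z_i^{k+1}). \tag{12}
$$

This completes the induction, and (7) gives $p(t)\in\mathcal Z(0)$ for all $t$.

Finally, $\varphi_i(x_i(t_k))$ is bounded in $k$ by Assumption 3. On $[t_k,t_{k+1}]$, Grönwall's inequality gives

$$
\|x_i(t)-x_i(t_k)\|\le\big(\varphi_i(x_i(t_k))+\widetilde w_i\big)\frac{e^{L_ih}-1}{L_i}.
$$

Since $\varphi_i$ is Lipschitz, requirement 3 follows. ∎

## Appendix E: Convergence Analysis

Let $\Lambda_s$ be the length of a shortest plan for $\mathcal V$ from the anchors at the start of phase $s$. Sampling the path in Theorem 1 with period $h$ gives $\Lambda_0\le T^\star/h+1$. By restriction, every plan $\Pi(K)$ used in phase $s$ has length at most $\Lambda_s$. We prove two statements.

**Statement 1.** It holds that $\Lambda_{s+1}\le\Lambda_s+\min\{B_s,\Lambda_s\}$. If $\Lambda_s=0$, no anchor moves again.

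**Statement 2.** If $B_s\ge(2m^2)^\alpha(\Lambda_s+N)$, then $\Lambda_{s+1}=0$.

**Proof of Statement 1.** Each trial ends where it began. The final run has $B_s$ updates. No anchor moves after the first $\Lambda_s$ of them, since by then each agent has finished its plan or has been halted. Reversing at most $\min\{B_s,\Lambda_s\}$ steps thus returns the team to its configuration at the start of the phase, which proves the inequality. If $\Lambda_s=0$, all plans have length zero, so nothing moves in this phase or in any later one.

**Proof of Statement 2.** The hypothesis gives $B_s\ge\Lambda_s+N$, and $T_q\ge\Lambda_s+N$ for all $q\le2m^2$.

The partner graph is fixed while the agents wait. Afterwards, $K_i$ is therefore the connected component of $i$ in that graph. Linked agents are always partners, so $K_i$ is a union of groups, and it remains so throughout the phase.

Call a trial *quiet* if no set $K_i$ changes during it, including its reversed half. Call an ordered pair $(G,G')$ of distinct groups *informed* if $G'\subseteq K_i$ for all $i\in G$. An informed pair stays informed for the rest of the phase.

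Suppose that trial $q<2m^2$ is not quiet. Then some agent of a group $G$ acquires a new group $G'$, so $(G,G')$ was not informed when the trial began. Trial $q+1$ lasts at least $N$ updates, and records cross every link at every update. Hence $(G,G')$ is informed when trial $q+1$ ends. There are only $m^2-m$ pairs, so at least one of the $m^2$ trials $q=1,3,\dots,2m^2-1$ is quiet.

Fix such a trial and its sets $K_i$. Let $\zeta_i(\tau)$ be the point of agent $i$ after $\tau$ steps of $\Pi(K_i)$. Then $\zeta(\tau)=p_{\mathrm{des}}$ for $\tau\ge\Lambda_s$.

Whenever $i$ and $j$ are partners during this trial, neither learns anything from the other, so $K_i=K_j$. They therefore use the same plan, and this plan includes both of them. By Definition 5 and induction on $\tau$, every test succeeds, and the anchors pass through $\zeta(0),\dots,\zeta(T_q)$.

Messages are exchanged at each of these configurations; for $\zeta(T_q)$, this happens at the first reversed update. Since $\zeta$ is constant from $\Lambda_s\le T_q$ on, we conclude that

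$$
\text{for every }\tau\ge0,\text{ any two partners at }\zeta(\tau)\text{ have equal sets }K_i=K_j. \tag{13}
$$

By (13) and the same induction, every later run of the phase follows $\zeta$, no test fails, and no set changes, whatever the length of the run. Undoing a trial visits only these same configurations. The final run has $B_s\ge\Lambda_s$ updates, so it ends at $p_{\mathrm{des}}$.

**The time bound.** Put $\beta=2^{\kappa+1}=2^{\kappa\alpha}$ and $A_s=\Lambda_s+N$. Statement 1 gives $A_{s+1}\le A_s+B_s$ and $A_{s+1}\le2A_s$.

Let $s_0$ be the first phase with $B_{s_0}\ge A_0$. Then $B_{s_0}\le\beta A_0$, and

$$
A_{s_0}\le A_0+\sum_{s<s_0}B_s\le2B_{s_0}.
$$

For $j\ge0$, it follows that

$$
\frac{B_{s_0+j}}{A_{s_0+j}}\ge\frac{\beta^j}{2^{j+1}}=2^{\kappa j-1}.
$$

Let $j\ge1$ be the least integer with $2^{\kappa j}\ge2(2m^2)^\alpha$. By Statements 1 and 2, the anchors are at their goals from the end of phase $s_0+j$ on. Minimality of $j$ and $\alpha\le2$ give

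$$
\beta^{j-1}=\big(2^{\kappa(j-1)}\big)^\alpha<2^\alpha(2m^2)^{\alpha^2}\le64\,m^{2\alpha^2}.
$$

Thus $B_{s_0+j}\le64\beta^2m^{2\alpha^2}A_0$.

Since $\sum_{q\ge1}q^{-\alpha}\le1+\kappa$, phase $s$ has at most $(2\kappa+4)B_s$ updates. The total number of updates through phase $s_0+j$ is therefore at most

$$
4(\kappa+2)B_{s_0+j}\le2^{2\kappa+10}(\kappa+2)\,m^{2\alpha^2}A_0 .
$$

As $hA_0\le2(T^\star+Nh)$, the anchors are at their goals from the time in (9) on. The claim of Theorem 1 now follows from (12). ∎

## Appendix F: Proof of Lemma 3

Take $\rho$, $M_0$ and a controller as in Definition 6. Let $S$ be the closure of the set of all states visited, at any time, under disturbances bounded by $W$. It contains the initial state, and $\|Cx\|\le\rho$ and $\varphi_i\le M_0$ hold on it.

Suppose that (3) fails for some $x$ and a nearest point $y\in S$. Then $x\ne y$. Put $\nu=(x-y)/\|x-y\|$. By continuity and compactness of $\mathcal U_i$, there are $c,\epsilon>0$ such that

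$$
\langle x-\xi,\ f_i(\xi,u)+W\nu\rangle\ge c\qquad\text{for all }\xi\in\mathcal B(y,2\epsilon),\ u\in\mathcal U_i .
$$

Take a visited state $y'\in\mathcal B(y,\epsilon)$, and continue the disturbance that led to it by the constant $W\nu$. By Definition 1, this does not alter the past.

The solution stays in $S$, so its speed is at most $M_0+W$. It thus remains in $\mathcal B(y,2\epsilon)$ for a time $\tau=\epsilon/(M_0+W)$. After that time, its squared distance from $x$ is at most $\|x-y'\|^2-2c\tau$. For $y'$ close enough to $y$, this is less than $\|x-y\|^2$, which contradicts the choice of $y$. ∎

## Appendix G: Proof of Theorem 2

*Necessity.* Suppose that a controller of period $h$ solves Problem 1. Fix $i$ and set the disturbances of all other agents to zero. The input of agent $i$ is then produced from $w_i$ by a controller of period $h$. Consider the increasing sets

$$
X_l=\{x:\|Cx-p_{i,\mathrm{des}}\|\le\gamma_i-1/l,\ \ \varphi_i(x)\le l\},\qquad l=1,2,\dots
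$$

By requirements 2 and 3, every trajectory eventually stays in some $X_l$.

A *history* is a disturbance bounded by $\widetilde w_i$ on an interval $[0,T]$, where $T$ is a sampling instant if $h>0$. We claim that there are a history and an index $l$ such that every continuation of that history keeps $x_i(t)\in X_l$ for all $t\ge T$.

Suppose not. For $l=1,2,\dots$ in turn, extend the current history so that the state is outside $X_l$ at some time $t_l'\ge T$. End the new history at least one time unit after $t_l'$. By Definition 1, later extensions do not change what has already happened. The limiting disturbance is allowed by (4), and it gives $x_i(t_l')\notin X_l$ with $t_l'\to\infty$. Since the sets increase, this trajectory does not eventually stay in any of them. This contradiction proves the claim.

Restart the clock at the end of the history given by the claim, and translate the state by $-C^\top p_{i,\mathrm{des}}$. By translation invariance, we obtain a controller as in Definition 6 with $W=\widetilde w_i$. Hence $\widetilde w_i\le W_i^\star(\gamma_i,h)$.

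*Sufficiency.* Take $\rho$, $M_0$ and a controller of period $h$ as in Definition 6, for the state $x_i(0)-C^\top a_i$ and the level $W_i$. Let $\Psi$ be the set of all states that occur at sampling instants, including $t_0$, under disturbances bounded by $W_i$.

For $e\in\Psi$, choose a history that leads to $e$, and let $u_e$ be the input that the controller then selects for the next period. Under $u_e$ and any disturbance bounded by $W_i$, the solution from $e$ satisfies $\|Ce(t)\|\le\rho$ on $[0,h]$ and $e(h)\in\Psi$. Define

$$
\Psi_i(z)=\Psi+C^\top z,\qquad \delta_i=\min\Big\{h(W_i-\widetilde w_i),\ \frac{\gamma_i-\rho}{2}\Big\},\qquad b_i=\rho+\delta_i .
$$

Then $b_i+\delta_i\le\gamma_i$, $x_i(0)\in\Psi_i(a_i)$, and $\varphi_i\le M_0$ on every $\Psi_i(z)$.

Let $x\in\Psi_i(z)$ and $\|z'-z\|\le\delta_i$. Apply $u_e$ with $e=x-C^\top z$. By translation invariance, the function

$$
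e(t)=x(t)-C^\top\Big(z+\frac th(z'-z)\Big)
$$

solves the dynamics in (4) with the disturbance $w_i(t)-C^\top(z'-z)/h$. The norm of this disturbance is at most $\widetilde w_i+\delta_i/h\le W_i$. Therefore $\|Cx(t)-z'\|\le\rho+\delta_i$ on $[0,h]$, and $x(h)\in\Psi_i(z')$. So $u_e\in\mathcal A_i(x,z')$, Assumption 3 holds, and Theorem 1 applies.

*Fast sampling.* Let $x\in\mathcal H_i(W,\gamma_i,0)$, and take $S\ni x$ and $\rho$ from Lemma 3. Apply Lemma 1 at every sampling instant, with $\widetilde w=W'$ and $2\epsilon<\gamma_i-\rho$. For all sufficiently small $h$, the state stays within $2\epsilon$ of $S$ forever. Hence $x\in\mathcal H_i(W',\gamma_i,h)$.

This gives $\liminf_{h\to0}W_i^\star(\gamma_i,h)\ge W_i^\star(\gamma_i,0)$. Conversely, every controller of period $h$ is a controller of period $0$, so $W_i^\star(\gamma_i,h)\le W_i^\star(\gamma_i,0)$. ∎

## Appendix H: Proof of Corollary 1

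We first prove (11), omitting the index $i$. Write $e_\theta=(\cos\theta,\sin\theta)$, $e_\theta^\perp=(-\sin\theta,\cos\theta)$ and $\chi(\rho)=\widetilde u\rho/\sqrt{1+\rho^2}$. The function $\chi$ is continuous and increasing.

*Lower bound.* For $0<\rho<\gamma$, consider the closed helix

$$
S_\rho=\{(-\rho e_\theta,\theta):\theta\in\mathbb R\}.
$$

Let $y=(-\rho e_\theta,\theta)$ be nearest to $x$. Then $x-y$ is orthogonal to the tangent $(-\rho e_\theta^\perp,1)$, so $x-y=(\xi_1e_\theta+\xi_2e_\theta^\perp,\ \rho\xi_2)$ for some $\xi_1,\xi_2$. Therefore

$$
\min_u\langle x-y,f(y,u)\rangle=-\widetilde u\sqrt{\xi_1^2+\rho^2\xi_2^2}\le-\chi(\rho)\sqrt{\xi_1^2+(1+\rho^2)\xi_2^2}=-\chi(\rho)\|x-y\| .
$$

Thus $S_\rho$ is $\chi(\rho)$-invariant. Applying Lemma 1 at every sampling instant, as in Appendix G, gives $W^\star(\gamma,0)\ge\chi(\rho)$. Now let $\rho\to\gamma$.

*Upper bound.* Suppose that $\mathcal H(W,\gamma,0)\ne\emptyset$. Lemma 3 gives a $W$-invariant set $S$ on which $\|p\|\le\rho<\gamma$. For $0<\epsilon<\gamma-\rho$, the smooth function

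$$
\psi(p,\theta)=\langle p,e_\theta^\perp\rangle-\epsilon\sqrt{1+\theta^2}
$$

attains its maximum over $S$ at some $y=(p,\theta)$. Its gradient there is $\nu=(e_\theta^\perp,\xi)$, where $|\xi|\le\rho+\epsilon<\gamma$.

There is $c>0$ such that $\langle\nu,y'-y\rangle\le c\|y'-y\|^2$ for all $y'\in S$. Indeed, this follows from Taylor's formula when $\|y'-y\|\le1$, and from the Cauchy–Schwarz inequality otherwise. The inequality says that $y$ is a point of $S$ nearest to $y+\nu/(2c)$.

Since $\langle\nu,f(y,u)\rangle=\xi\omega$, condition (3) gives $\widetilde u|\xi|\ge W\sqrt{1+\xi^2}$. Hence $W\le\chi(|\xi|)<\chi(\gamma)$, which proves (11).

*The team.* Suppose that every $\widetilde w_i$ is below (11). Choose $0<\rho_i<\gamma_i$ with $\widetilde w_i<\widetilde u_i\rho_i/\sqrt{1+\rho_i^2}$. The translates $S_{\rho_i}+C^\top z$ satisfy case 1 of Property 3, and $x_i(0)$ lies in the translate with $z=a_i=p_i(0)+\rho_ie_{\theta_i(0)}$.

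Since $p(0)\in\mathcal Z(2\gamma)$, the segment from $a$ to $p(0)$ lies in $\mathcal Z(\gamma)$ by (7). So $a$ is $\gamma$-feasible, and Theorem 1 applies for all sufficiently small $h$. The last claim is part 1 of Theorem 2 with $h=0$. ∎

## References

[1] A. Filotheou, A. Nikou, and D. V. Dimarogonas, "Decentralized control of uncertain multi-agent systems with connectivity maintenance and collision avoidance," arXiv:1710.09204, 2017.

[2] A. Filotheou, A. Nikou, and D. V. Dimarogonas, "Robust decentralized navigation of multi-agent systems with collision avoidance and connectivity maintenance using model predictive controllers," arXiv:1804.09039, 2018.

[3] A. Nikou and D. V. Dimarogonas, "Decentralized tube-based model predictive control of uncertain nonlinear multi-agent systems," arXiv:1808.05408, 2018.

[4] D. Saccani, L. Fagiano, M. N. Zeilinger, and A. Carron, "Model predictive control for multi-agent systems under limited communication and time-varying network topology," arXiv:2304.01649, 2023.

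[5] S. Bodmer, D. Saccani, M. N. Zeilinger, and A. Carron, "Anytime plug-and-play control with contract-based distributed MPC," arXiv:2607.04215, 2026.

[6] M. Studt and G. Schildbach, "Provably safe decentralized contingency MPC under state-only information and limited sensing for nonlinear multi-agent systems," arXiv:2608.30874, 2026.

[7] J. Geurts, D. Saccani, M. N. Zeilinger, and A. Carron, "Distributed model predictive control with connectivity-based contracts," arXiv:2609.19912, 2026.

[8] C. M. Clark, S. M. Rock, and J.-C. Latombe, "Motion planning for multiple mobile robots using dynamic networks," *IEEE International Conference on Robotics and Automation*, 2003.

[9] Y. Zhang, K. Kim, and G. Fainekos, "DisCoF: Cooperative pathfinding in distributed systems with limited sensing and communication range," *Distributed Autonomous Robotic Systems*, Springer, 2016.

[10] M. Otte and N. Correll, "Dynamic teams of robots as ad hoc distributed computers: Reducing the complexity of multi-robot motion planning via subspace selection," *Autonomous Robots*, vol. 42, 2018.

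[11] H. Lee, Z. Serlin, J. Motes, B. Long, M. Morales, and N. M. Amato, "PRISM: Complete online decentralized multi-agent pathfinding with rapid information sharing using motion constraints," arXiv:2505.08025, 2025.

[12] S. L. Herbert, M. Chen, S. Han, S. Bansal, J. F. Fisac, and C. J. Tomlin, "FaSTrack: A modular framework for fast and guaranteed safe motion planning," *IEEE Conference on Decision and Control*, 2017.

[13] S. Bansal, M. Chen, J. F. Fisac, and C. J. Tomlin, "Safe sequential path planning under disturbances and imperfect information," arXiv:1603.05208, 2016.

[14] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[15] P. Cardaliaguet, "A differential game with two players and one target," *SIAM Journal on Control and Optimization*, vol. 34, 1996.

[16] J. R. T. Lawton, R. W. Beard, and B. J. Young, "A decentralized approach to formation maneuvers," *IEEE Transactions on Robotics and Automation*, vol. 19, 2003.

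[17] A. Nagel, E. M. Stein, and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Mathematica*, vol. 155, 1985.

[18] F. Jean, "Control of nonholonomic systems and sub-Riemannian geometry," arXiv:1209.4387, 2012.

[19] P. Spirakis and C. K. Yap, "Strong NP-hardness of moving many discs," *Information Processing Letters*, vol. 19, 1984.
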